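# Tight Sample Bounds for Sampled Security Policies in Large Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how many columns of a large zero-sum matrix game must be sampled by the *sampled security policy (SSP) algorithm* of Bopardikar, Borri, Hespanha, Prandini and Di Benedetto. Their bounds are linear in the number $m_1$ of sampled rows. We show that, for payoffs in $[0,1]$ and a tolerance $\epsilon$, their bounds hold for the same algorithm with $m_1$ replaced by a quantity of order $\min\{m_1,\epsilon^{-2}\ln^2(2+m_1\epsilon^2)\}$. Unlike margin bounds, this quantity contains no logarithm of the confidence parameter or of the opponent's sample size. We also prove matching lower bounds. As a consequence, against an opponent who samples $n_2$ columns, a security level computed from $n_1$ columns is exceeded on average by $O(\sqrt{m_1}\,n_2/n_1)$. This rate is optimal among all algorithms when $n_1\ge m_1n_2$. Finally, we give an entropic variant that is simultaneously optimal for the probability, the mean and the mean square of the excess.

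*Keywords:* Game theory, Randomized algorithms, Scenario approach, Sample complexity

## 1. Introduction

This paper concerns zero-sum matrix games so large that each player can examine only a random part of the matrix. For such games, Bopardikar et al. (2013) introduced the SSP algorithm. The minimizer $\mathsf P_1$ draws $m_1$ rows and $n_1$ columns, solves the resulting subgame, and uses its value as a security level. The maximizer $\mathsf P_2$ mixes over at most $\bar n_2$ columns drawn from the same distribution. Their main result (Theorem 3.1 there) shows that the level is exceeded with probability at most $\delta$ if

$$n_1=\Big\lceil\frac{m_1+1}{\delta}-1\Big\rceil\bar n_2. \tag{1}$$

It also shows that, with probability $1-\beta$, the particular policy returned has this property if

$$n_1=\Big\lceil\frac1\delta\Big(m_1+\sqrt{2m_1\ln\tfrac1\beta}+\ln\tfrac1\beta\Big)\Big\rceil\bar n_2. \tag{2}$$

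The linear growth in $m_1$ is costly, because $\mathsf P_1$ may need many rows to reach a good level. These bounds also count every violation alike, however small. This raises the question studied here: *When a sampled security level is exceeded, by how much is it exceeded, and how many columns suffice if a small excess is acceptable?*

We show that large violations are much rarer than (1) suggests. For a fixed tolerance, the algorithm behaves as if it had sampled about $\ln^2m_1$ rows. No change to the algorithm is needed, so the tolerance need not be known when the subgame is solved.

### Related Work

The bounds (1) and (2) come from the scenario approach to convex optimization (Campi and Garatti, 2008; Campi and Calafiore, 2009; Alamo et al., 2010). That theory uses the fact that few constraints determine the solution. The same fact underlies stable sample compression (Bousquet et al., 2020) and the exact risk laws of Calafiore (2026). The resulting bounds do not improve when a tolerance is allowed.

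Margin bounds do use a tolerance. They go back to Schapire et al. (1998) and Breiman (1999), and Lauer (2023) brought margins to the scenario approach. For mixtures of finitely many classifiers, the tight uniform bound is due to Larsen and Schalburg (2025). In our notation it corresponds to a sample size of order

$$\frac{\bar n_2}{\delta}\Big(\frac{\ln m_1}{\epsilon^2}\ln\frac{\bar n_2}{\delta}+\ln\frac1\beta\Big).$$

Over a wide range of parameters, the factor $\ln(\bar n_2/\delta)$ is unavoidable in bounds that cover all policies satisfying the sampled constraints (Grønlund et al., 2020). This factor is unbounded as $\delta\to0$. To our knowledge, the best coefficient of $\bar n_2/\delta$ valid for the SSP algorithm at all confidence levels was therefore still $m_1$.

A different algorithm can avoid this factor. Mistake-driven multiplicative updates (Littlestone, 1988, 1989) give a coefficient of order $\epsilon^{-2}\ln m_1$. They are tuned to one tolerance and do not provide the exact security of (1).

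Our proofs approximate a mixed policy by sampling from it, as in Lipton and Young (1994) and Schapire et al. (1998). We average over the approximations as in Langford et al. (2001). The new ingredient is a thinning inequality, which shows that the approximation has to be accurate only on the columns that determine the solution, rather than on the whole sample. It is related to the change of measure on Poisson stopping sets in Zuyev (1999).

### Contributions

The paper makes four contributions. First, we prove that (1) and (2) remain sufficient at tolerance $\epsilon$ when $m_1$ is replaced by an explicit quantity of order $\min\{m_1,\epsilon^{-2}\ln^2(2+m_1\epsilon^2)\}$.

Second, we bound the mean excess over the security level by $39\sqrt{m_1}\,n_2/n_1$. The bound (1) alone gives order $m_1n_2/n_1$, and combining it with margin bounds leaves logarithms of $m_1$ and $n_1$.

Third, we prove lower bounds. They determine the sample size of the SSP algorithm up to an absolute constant, and show that no algorithm has a mean excess of smaller order. They also show that at $\epsilon=0$ no algorithm improves the order of (1).

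Fourth, we give a tolerance-free variant of the SSP algorithm. It keeps our improvement of (1) and the bound on the mean excess, up to constants, and it also attains the coefficient $\epsilon^{-2}\ln m_1$ for all $\epsilon$ at once.

### Organization

Section 2 describes the model. Section 3 proves the upper bounds. Section 4 states the lower bounds, which are proved in the Appendix. Section 5 treats the entropic variant.

## 2. Problem Formulation

Let $A$ be an $M\times N$ matrix with entries in $[0,1]$. Any game can be rescaled to this form, and $\epsilon$ is then a fraction of the payoff range. Write $\mathcal S_k$ for the probability simplex in $\mathbb R^k$, and $\bar V(C)=\min_y\max_z y'Cz$ for the mixed value of a matrix $C$. A *selection matrix* is one whose columns are canonical basis vectors.

**Algorithm 1** [SSP Algorithm; Bopardikar et al., 2013]

1. Draw selection matrices $\Gamma_1$ of size $M\times m_1$ and $\Pi_1$ of size $N\times n_1$. Form $A_1=\Gamma_1'A\Pi_1$.
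2. Let $v^*=\bar V(A_1)$, and let $y_1^*$ be the security policy of $A_1$ with the least Euclidean norm.
3. Return the policy $y^*=\Gamma_1y_1^*$ and the level $v^*$.

Player $\mathsf P_2$ draws an $N\times n_2$ selection matrix $\Pi_2$, where $n_2\le\bar n_2$. She plays $z^*=\Pi_2z_2^*$ for some $z_2^*\in\mathcal S_{n_2}$.

**Assumption 2.1 (Sampling)** *The matrices $\Gamma_1,\Pi_1,\Pi_2$ are independent and have i.i.d. columns. The columns of $\Pi_1$ and $\Pi_2$ have the same law.* □

This assumption holds throughout. We call $\mathsf P_2$ *independent* if $(\Pi_2,z_2^*)$ is independent of $\mathsf P_1$'s random draws. Unless we require this, $z_2^*$ may even depend on $y^*$.

Define the *excess* and its conditional tail by

$$X=(y^{*\prime}Az^*-v^*)_+,\qquad F_\epsilon=\mathrm P(X>\epsilon\mid \mathsf P_1\text{'s draws}).$$

Following Bopardikar et al. (2013), *the algorithm is $\epsilon$-secure with confidence $1-\delta$* if $\mathbb EF_\epsilon\le\delta$. *The policy $y^*$ with level $v^*$ is $\epsilon$-secure with confidence $1-\delta$* if $F_\epsilon\le\delta$.

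In the proofs of upper bounds we condition on $\Gamma_1$ and write $m=m_1$. The columns of $A_1$ are then i.i.d. with a finitely supported law $\mu$ on $[0,1]^m$. Put

$$W_\epsilon(y,v)=\{a\in[0,1]^m: y'a>v+\epsilon\},\qquad R_\epsilon=\mu\big(W_\epsilon(y_1^*,v^*)\big).$$

If $X>\epsilon$, then some column of $\Gamma_1'A\Pi_2$ lies in $W_\epsilon(y_1^*,v^*)$. Hence

$$F_\epsilon\le n_2R_\epsilon. \tag{3}$$

## 3. Bounds for Probabilistic Guarantees

### 3.1. Security with a Tolerance

For $\epsilon\in(0,1]$ and $\ell\ge0$, define

$$L=\ln(1+m_1\epsilon^2),\qquad h(\epsilon,\ell)=\frac{(L+2)(\ell+10)}{\epsilon^2},\qquad D_\epsilon=\min\{m_1,\,2h(\epsilon,L)\}.$$

Set $D_0=m_1$.

**Theorem 3.1 (SSP Algorithm)** *Let $\epsilon\in[0,1]$, $\delta,\beta\in(0,1)$ and $D=D_\epsilon$. The SSP algorithm is $\epsilon$-secure with confidence $1-\delta$ if*

$$n_1\ge\frac{D}{\delta}\,\bar n_2. \tag{4}$$

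*With probability at least $1-\beta$, the policy $y^*$ with level $\bar V(A_1)$ is $\epsilon$-secure with confidence $1-\delta$ if*

$$n_1\ge\frac1\delta\Big(D+\sqrt{2D\ln\tfrac1\beta}+\ln\tfrac1\beta\Big)\bar n_2. \tag{5}$$

*If $\mathsf P_2$ is independent, $\epsilon>0$, and $\bar n_2$ divides $n_1$, then both statements also hold with $D=2h(\epsilon,\ln\frac1\delta)$.* □

Thus $D_\epsilon$ acts as an effective number of rows. It never exceeds $m_1$, so (4) and (5) never require more columns than (1) and (2). It is strictly smaller once $m_1\epsilon^2\ge240$. For $\epsilon=0.1$, it is about $4.3\times10^4$ when $m_1=10^6$, and about $7.5\times10^4$ when $m_1=10^8$.

The last statement of the theorem uses only the classical margin argument. We include it because it completes the match with the lower bound of Section 4.

Since Algorithm 1 does not depend on $\epsilon$, its guarantees can be integrated over all tolerances.

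**Theorem 3.2 (Mean excess)** *For every $n_1$, the SSP algorithm satisfies*

$$\mathbb EX\le39\,\sqrt{m_1}\;\frac{n_2}{n_1}.$$ □

At the sample size (1), the mean excess is therefore at most $39\,\delta/\sqrt{m_1}$.

### 3.2. A Thinning Inequality

We first isolate the property of Algorithm 1 that the proofs use.

**Definition 1 (Stable rule)** A *stable rule* assigns to each nonempty finite list $S$ of vectors in $[0,1]^m$ a pair $\theta(S)\in\mathcal S_m\times[0,1]$ and a nonempty set $B(S)$ of at most $m$ positions of $S$, such that:

1. no entry of $S$ lies in $W_0(\theta(S))$;
2. $\theta(T)=\theta(S)$ whenever $T$ contains the entries at positions $B(S)$ and has no entry in $W_0(\theta(S))$.

**Lemma 3.3** *The map from the columns of $A_1$ to $(y_1^*,v^*)$ is a stable rule.*

*Proof:* This is the usual Helly argument. The pair $(y_1^*,v^*)$ is the unique lexicographic minimizer of $(v,\|y\|)$ over $\mathcal S_m\times\mathbb R$, subject to $y'a\le v$ for all $a\in S$. The pairs that are strictly better in this order form a nonempty convex set $G$.

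The set $G$ and the constraint sets have empty intersection, and they lie in an affine space of dimension $m$. By Helly's theorem, at most $m+1$ of them already have empty intersection. One of these must be $G$. Let $B(S)$ index the others. If $T$ contains those constraints, no point of $G$ is feasible for $T$. So $\theta(S)$ is the minimizer for $T$ whenever it is feasible. ■

**Lemma 3.4 (Thinning)** *Let $S=(a_1,\dots,a_n)$ be i.i.d. with a finitely supported law $\mu$. Fix a stable rule and a function $\phi:[0,1]^m\to[0,1]$. Put $B=B(S)$, $W=W_0(\theta(S))$, $w=\mu(W)$ and $u=\int_W\phi\,d\mu$. Then*

$$\mathbb E\Big[\Big(1+\frac{u}{1-w}\Big)^{n-|B|}\prod_{j\in B}\big(1-\phi(a_j)\big)\Big]\le1. \tag{6}$$

*The same holds with $e^u$ in place of $1+u/(1-w)$.*

*Proof:* Sampled vectors have positive mass and lie outside $W$, so $w<1$ almost surely.

Consider a second experiment. Draw $n$ vectors from $\mu$, and independently erase each drawn vector $a$ with probability $\phi(a)$. Let $\tilde\theta$ be the output of the rule on the survivors, left undefined if there are none.

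Fix a value $\vartheta$ that $\theta(S)$ takes with positive probability. Let $W,w,u$ be the quantities it determines, and put $\kappa=(1-w)/(1-w+u)$. With probability $(1-w+u)^n$, no survivor lies in $W$. Given this event, the positions are independent, and each holds a surviving vector $a\notin W$ with probability

$$\frac{\mu(\{a\})(1-\phi(a))}{1-w+u}=\mu(\{a\}\mid W^c)\,\kappa\,(1-\phi(a)).$$

The survivors can therefore be generated by drawing $\hat S=(\hat a_1,\dots,\hat a_n)$ i.i.d. from $\mu(\cdot\mid W^c)$ and keeping position $j$ with probability $\kappa(1-\phi(\hat a_j))$. If $\theta(\hat S)=\vartheta$ and all positions in $B(\hat S)$ are kept, stability gives $\tilde\theta=\vartheta$. Hence

$$\mathrm P(\tilde\theta=\vartheta)\ge(1-w+u)^n\,\mathbb E\Big[\mathbf 1\{\theta(\hat S)=\vartheta\}\prod_{j\in B(\hat S)}\kappa\big(1-\phi(\hat a_j)\big)\Big].$$

The event $\theta(S)=\vartheta$ forces $S$ to avoid $W$. We may thus replace $\hat S$ by $S$ if we divide by $(1-w)^n$. This gives

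$$\mathrm P(\tilde\theta=\vartheta)\ge\mathbb E\Big[\mathbf 1\{\theta(S)=\vartheta\}\,\kappa^{|B|-n}\prod_{j\in B}\big(1-\phi(a_j)\big)\Big].$$

Summing over the finitely many values $\vartheta$ proves (6). Finally, $u\le w$ implies $1+u/(1-w)\ge1/(1-u)\ge e^u$. ■

No nondegeneracy assumption is needed. A constant $\phi$ recovers the scenario bound (2). The improvement comes from functions $\phi$ that are large on badly violated columns and vanish on most of $B$.

### 3.3. From Thinning to Sample Bounds

The next lemma supplies such functions. In this subsection, $x\ge0$ is a free parameter and

$$\eta=\frac1{8(1+x)},\qquad g=\ln\frac1\eta.$$

Note that $g\ge2$ and $g\eta\le1$.

**Lemma 3.5 (Rounding)** *Let $\epsilon\in(0,1]$ and $\ell\ge0$. There is a finite family $\mathcal H$ of closed subsets of $[0,1]^m$, none containing $0$, with*

$$\ln|\mathcal H|\le(1+x)\,h(\epsilon,\ell)-\epsilon^{-2}$$

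*and the following property. For each $(y,v)\in\mathcal S_m\times[0,1]$ there is a random $H\in\mathcal H$ such that*

$$\mathrm P(a\in H)\ge1-\eta\ \text{ if }y'a>v+\epsilon,\qquad \mathrm P(a\in H)\le\eta^2e^{-\ell}\ \text{ if }y'a\le v.$$

*Proof:* Let $k=\lceil(\ell+4g)/\epsilon^2\rceil$, so that $k\ge8/\epsilon^2$. Let $\mathcal H$ consist of the empty set and the sets $\{a\in[0,1]^m:\hat y'a\ge\tau\}$, where $\hat y\in\mathcal S_m\cap k^{-1}\mathbb Z^m$ and $\tau\in\{1/k,2/k,\dots,1\}$. Then

$$\ln|\mathcal H|\le\ln\binom{m+k}{k}+\ln(k+1)\le k(L+1)+\frac k2\le k(L+2)-\epsilon^{-2}.$$

Since $4g+1\le10(1+x)$, we have $k\le(1+x)(\ell+10)/\epsilon^2$. This proves the size bound.

Given $(y,v)$, let $\hat y$ be the empirical distribution of $k$ independent draws from $y$. Let $\tau$ be the least multiple of $1/k$ that is at least $v+\sqrt{(\ell+2g)/(2k)}$. Take $H=\{a\in[0,1]^m:\hat y'a\ge\tau\}$, which is empty if $\tau>1$.

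Because $\sqrt{2/k}\le\frac12\le(\sqrt2-1)\sqrt g$,

$$\sqrt{\ell+2g}+\sqrt{2/k}+\sqrt g\le\sqrt{\ell+2g}+\sqrt{2g}\le\sqrt{2(\ell+4g)}\le\epsilon\sqrt{2k}.$$

Dividing by $\sqrt{2k}$ shows that $\tau\le v+\epsilon-\sqrt{g/(2k)}$. By Hoeffding's inequality, $\hat y'a$ deviates from $y'a$ by $t$ or more in a given direction with probability at most $e^{-2kt^2}$. Both probability bounds follow. ■

Part (i) of the next lemma is the classical margin argument. Its error term grows with the sample size. Part (ii) removes that term for stable rules.

**Lemma 3.6** *Let $S=(a_1,\dots,a_n)$ be i.i.d. with law $\mu$ on $[0,1]^m$. Let $(y,v)\in\mathcal S_m\times[0,1]$ be a random pair with $y'a_j\le v$ for all $j$, and put $R_\epsilon=\mu(W_\epsilon(y,v))$.*

*(i) Let $n_+$ be the number of nonzero $a_j$. For $\epsilon\in(0,1]$ and $\ell\ge0$, there is a random variable $Z>0$ with $\mathbb EZ\le1$ and*

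$$(1-3\eta)nR_\epsilon\le(1+x)h(\epsilon,\ell)-\epsilon^{-2}+\eta e^{-\ell}n_++\ln Z. \tag{7}$$

*(ii) Suppose that $\mu$ is finitely supported and $(y,v)=\theta(S)$ for a stable rule. For $\epsilon\in(0,1]$, there is a random variable $Z>0$ with $\mathbb EZ\le1$ and*

$$(1-3\eta)nR_\epsilon\le(1+x)h(\epsilon,L)+\ln Z. \tag{8}$$

*Moreover, for every $\epsilon\in[0,1]$,*

$$\mathbb ER_\epsilon\le D_\epsilon/n. \tag{9}$$

*Proof:* (i) For $H\in\mathcal H$, put

$$Z_H=e^{(1-\eta)n\mu(H)}\,\eta^{\#\{j:\,a_j\in H\}}.$$

Then $\mathbb EZ_H=e^{(1-\eta)n\mu(H)}\big(1-(1-\eta)\mu(H)\big)^n\le1$. Let $Z$ be the average of the $Z_H$. For every $H$ we have $\ln Z_H\le\ln|\mathcal H|+\ln Z$. Keep the sample fixed, and average this inequality over the random set that Lemma 3.5 attaches to $(y,v)$. We obtain

$$(1-\eta)^2nR_\epsilon-g\eta^2e^{-\ell}n_+\le\ln|\mathcal H|+\ln Z,$$

which implies (7).

(ii) Take $\ell=L$, so that $me^{-\ell}\le\epsilon^{-2}$. If $\eta n<m$, then (8) follows from (7). Otherwise $n-|B|\ge(1-\eta)n$, where $B=B(S)$. In this case put $W=W_0(y,v)$ and

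$$Z_H=e^{(1-\eta)^2n\mu(W\cap H)}\,\eta^{\#\{j\in B:\,a_j\in H\}}.$$

Lemma 3.4 with $\phi=(1-\eta)\mathbf 1_H$ gives $\mathbb EZ_H\le1$ for each fixed $H$. Define $Z$ and average as in (i). Since $W_\epsilon(y,v)\subseteq W$ and $|B|\le m$,

$$(1-\eta)^3nR_\epsilon-g\eta^2e^{-L}m\le\ln|\mathcal H|+\ln Z.$$

This implies (8).

Taking $x=0$ in (8) and using $\mathbb E\ln Z\le0$ gives $\mathbb ER_\epsilon\le2h(\epsilon,L)/n$. For the other half of (9), draw a list $S^+$ of $n+1$ vectors. Deleting a position outside $B(S^+)$ does not change the output. So at most $m$ entries violate the output computed from the other $n$. By exchangeability, $\mathbb ER_\epsilon\le\mathbb ER_0\le m/(n+1)$. ■

*Proof of Theorem 3.1:* For $D=D_\epsilon$, the first statement follows from Lemma 3.3, (3) and (9). For the remaining statements, put $n=n_1$, $\lambda=\ln(1/\beta)$ and $K=n/\bar n_2$.

*The case $D=m$.* Let $p=\delta/\bar n_2$ and $s=np/m$. By (5), $s\ge1+\zeta+\zeta^2/2$, where $\zeta=\sqrt{2\lambda/m}$. In particular $n>m$. Apply (6) with $\phi\equiv1-1/s$. Markov's inequality gives

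$$\mathrm P(R_0>p)\le\Big(\frac{1-p}{1-m/n}\Big)^{n-m}s^m\le e^{-m(s-1-\ln s)}\le e^{-m\zeta^2/2}=\beta.$$

Here we used that $s-1-\ln s$ increases for $s\ge1$, and that $\ln(1+\zeta+\zeta^2/2)\le\zeta$. Now (3) gives the claim.

*The cases $D=2h(\epsilon,L)$ and $D=2h(\epsilon,\ln\frac1\delta)$.* We claim that for each $x\ge0$ there is $Z>0$ with $\mathbb EZ\le1$ and

$$(1-3\eta)KF_\epsilon\le(1+x)\frac D2+\eta\delta K+\ln Z. \tag{10}$$

For the first value of $D$, this follows from (3) and (8).

For the second value, $\mathsf P_2$ is independent. Take $K$ disjoint blocks $\Delta_1,\dots,\Delta_K$ of $n_2$ columns of $\Pi_1$. Independently for each $i$, draw $z_i$ from the conditional law of $z_2^*$ given $\Pi_2=\Delta_i$. The vectors $\Gamma_1'A\Delta_iz_i$ are i.i.d. with the law $\nu$ of $\Gamma_1'Az^*$. Each is a convex combination of columns of $A_1$, so it pays at most $v^*$ against $y_1^*$. Since $F_\epsilon=\nu(W_\epsilon(y_1^*,v^*))$, inequality (7) with $\ell=\ln(1/\delta)$ gives (10).

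Under (4), take $x=0$ and expectations in (10). This gives $\frac58K\,\mathbb EF_\epsilon\le\frac12D+\frac18\delta K\le\frac58\delta K$, as required.

Under (5), take $x=\sqrt{\lambda/D}$. Then $\delta K\ge D(1+\sqrt2x+x^2)$. Since $4\eta(1+\sqrt2x+x^2)\le(1+x)/2$,

$$(1-4\eta)\delta K\ge D\Big(1+\sqrt2x+x^2-\frac{1+x}2\Big)\ge(1+x)\frac D2+\lambda.$$

With probability at least $1-\beta$ we have $\ln Z\le\lambda$. On that event, (10) gives $(1-3\eta)KF_\epsilon\le(1-3\eta)\delta K$. ■

*Proof of Theorem 3.2:* By (3) and (9), $\mathbb EX\le(n_2/n_1)\int_0^1D_t\,dt$. For $t\le20/\sqrt m$, use $D_t\le m$. For larger $t$, substitute $t=20e^s/\sqrt m$, so that $\ln(1+mt^2)\le6+2s$. Then

$$\int_0^1D_t\,dt\le20\sqrt m+\frac{\sqrt m}{10}\int_0^\infty(8+2s)(16+2s)e^{-s}\,ds=38.4\sqrt m. \tag{11}$$

■

## 4. Optimality of the Bounds

The level $v^*=1$ is always secure, so a lower bound must exclude needlessly high levels. Consider a possibly randomized algorithm that knows the sampling distributions, observes $\Gamma_1,\Pi_1,A_1$, and returns a mixture of the sampled rows with a level $v^*$. Call it *admissible* if $v^*\le\bar V(\Gamma_1'A)$ almost surely in every game. The right side is the level that the sampled rows guarantee against all columns. The SSP algorithm is admissible.

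Put $d=L/\epsilon^2$, with $d=m_1$ and $L=0$ when $\epsilon=0$. In this section we assume $m_1\ge2^{16}$ and $0\le\epsilon\le2^{-8}$. The constants have not been optimized.

**Theorem 4.1 (All algorithms)** *Let $c_0=2^{-22}$. For all $n_1,n_2$ and every admissible algorithm, there are a game, sampling distributions and an independent opponent for which*

$$\mathrm P\Big(F_\epsilon\ge c_0\min\Big\{1,\frac{d\,n_2}{n_1}\Big\}\Big)\ge\frac18.$$ □

Suppose that $n_1\ge m_1n_2$, as in (1). Take $\epsilon=0$, $\epsilon=m_1^{-1/2}$ and $\epsilon=2^{-8}$ in turn. It follows that every admissible algorithm has, in the respective worst cases,

$$\mathrm P(X>0)\ge c\,m_1\frac{n_2}{n_1},\qquad \mathbb EX\ge c\sqrt{m_1}\,\frac{n_2}{n_1},\qquad \mathbb EX^2\ge c\,(\ln m_1)\frac{n_2}{n_1}, \tag{12}$$

with an absolute constant $c>0$. In particular, Theorem 3.2 is optimal up to its constant.

The next result shows that the second logarithm in Theorem 3.1 is necessary for the SSP algorithm.

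**Theorem 4.2 (SSP Algorithm, lower bound)** *There is an absolute constant $c>0$ with the following property. Let $\delta\le c$ and $\ell=\min\{L,\ln\frac1\delta\}$. If*

$$n_1\le c\,\frac{n_2}{\delta}\,d\,(1+\ell),$$

*then there are a game, sampling distributions and an independent opponent for which the SSP algorithm has $\mathrm P(F_\epsilon>8\delta)\ge\frac18$. This holds for any way of choosing among the security policies of $A_1$.* □

The term $\ln(1/\beta)$ is also necessary. Let $\delta\le1/6$, and take a game with a column of zeros and a column of ones, the latter drawn with probability $3\delta/n_2$. Let $\mathsf P_2$ play that column whenever she draws it. With probability at least $e^{-6\delta n_1/n_2}$, $\mathsf P_1$ misses it, and then $F_\epsilon>\delta$.

Together with Theorem 3.1, these results settle the worst-case sample size of the SSP algorithm against independent opponents. In the range above, and for $\beta<1/8$, it is

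$$\Theta\left(\frac{\bar n_2}{\delta}\left[\frac{\ln(1+m_1\epsilon^2)}{\epsilon^2}\Big(1+\min\Big\{\ln(1+m_1\epsilon^2),\,\ln\frac1\delta\Big\}\Big)+\ln\frac1\beta\right]\right) \tag{13}$$

for security of the returned policy. For security of the algorithm, the term $\ln(1/\beta)$ is omitted.

## 5. An Entropic Variant

For fixed $\epsilon$ and small $\delta$, the SSP algorithm needs a coefficient of order $\ln^2m_1$, whereas Theorem 4.1 requires only $\ln m_1$. The following variant closes this gap without giving up security at $\epsilon=0$. It combines the maximum-entropy step of totally corrective boosting (Warmuth et al., 2006) with a random sample size (Helmbold and Warmuth, 1995).

**Algorithm 2** [Entropic SSP Algorithm]

1. Form $A_1$ as in Algorithm 1, with $n_1=4k$. Split its columns into two halves.
2. Let $v^*$ be the larger of the values of the two halves. Let $T$ be the half with the smaller value, or the first half in a tie.
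3. Draw $\tau$ uniformly from $\{k,\dots,2k-1\}$. Let $y_1^*$ have maximum entropy among the policies that pay at most $v^*$ against the first $\tau$ columns of $T$.
4. Return $y^*=\Gamma_1y_1^*$ and $v^*$.

Step 3 is feasible by the choice of $v^*$. Also $v^*\le\bar V(A_1)$, so the algorithm is admissible and its level is never higher than that of Algorithm 1.

**Theorem 5.1 (Entropic SSP Algorithm)** *For every $\epsilon\in[0,1]$, Algorithm 2 satisfies*

$$\mathrm P(X>\epsilon)\le\frac{8n_2}{n_1}\min\Big\{D_\epsilon,\ \frac{2+\ln m_1}{2\epsilon^2}\Big\}.$$

*Moreover,*

$$\mathbb EX\le312\sqrt{m_1}\,\frac{n_2}{n_1},\qquad \mathbb EX^2\le4(2+\ln m_1)\frac{n_2}{n_1}.$$ □

A single algorithm thus attains all three rates in (12).

*Proof of Theorem 5.1:* Let $\Phi(y)=\sum_iy_i\ln y_i$. For fixed $v\in[0,1]$, define a rule $\theta^v$ as follows. If some $y\in\mathcal S_m$ satisfies $y'a\le v$ for all $a\in S$, return the minimizer of $\Phi$ among such $y$, with level $v$. Otherwise return the uniform policy with level $1$.

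This rule is stable. In the feasible case, argue as in Lemma 3.3, with $G$ the set of policies of strictly smaller $\Phi$. If $G$ is empty, any one position serves as $B(S)$. In the infeasible case, Helly's theorem in dimension $m-1$ gives at most $m$ columns that are already infeasible.

Let $S=(a_1,\dots,a_{2k})$ be one half, and condition on the value $v$ of the other half. Put $(y_j,v_j)=\theta^v(a_1,\dots,a_j)$. For $j\ge k$, (9) gives

$$\mathbb E\,\mu\big(W_\epsilon(y_j,v_j)\big)\le D_\epsilon/k. \tag{14}$$

Suppose that the first $j+1$ columns are feasible at level $v$. Then $y_{j+1}$ lies in the convex set over which $y_j$ minimizes $\Phi$. Pinsker's inequality and the Pythagorean inequality for relative entropy (Csiszár, 1975) give

$$2(y_j'a_{j+1}-v)_+^2\le2\big((y_j-y_{j+1})'a_{j+1}\big)^2\le\mathrm{KL}(y_{j+1}\|y_j)\le\Phi(y_{j+1})-\Phi(y_j).$$

The range of $\Phi$ has length $\ln m$. Feasibility is lost at most once, at a step whose squared excess is at most $1$. All later excesses are zero. Since $a_{j+1}$ is independent of $(y_j,v_j)$,

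$$\frac1k\sum_{j=k}^{2k-1}\mathbb E\int(y_j'a-v_j)_+^2\,d\mu(a)\le\frac{2+\ln m}{2k}. \tag{15}$$

The output of Algorithm 2 equals $(y_\tau,v_\tau)$ for one of the two choices of $S$. Adding (14) and (15) over both choices gives

$$\mathbb ER_\epsilon\le\frac{2D_\epsilon}k,\qquad \mathbb E\int(y_1^{*\prime}a-v^*)_+^2\,d\mu(a)\le\frac{2+\ln m}k.$$

The first bound, with (3) and (11), gives the tail bound involving $D_\epsilon$ and the bound on $\mathbb EX$. The second gives the bound on $\mathbb EX^2$, because $X^2$ is at most the sum of the squared excesses of $\mathsf P_2$'s columns. Markov's inequality gives the remaining tail bound. ■

## 6. Conclusions and Future Directions

The sample size of the SSP algorithm is given by (13) up to an absolute constant. It is linear in the number of rows for tolerances below $m_1^{-1/2}$ and polylogarithmic for fixed tolerances. The mean excess of the algorithm has the best possible order.

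Two questions remain open here. Theorem 5.1 matches Theorem 4.1 when $m_1\epsilon^2$ is bounded or is at least a fixed power of $m_1$. Between these regimes a factor of at most $O(\sqrt{\ln m_1})$ remains, and we do not know whether one algorithm is optimal at every tolerance. We have also not proved a guarantee of the form (5) for Algorithm 2.

## Appendix

We prove the results of Section 4, writing $m=m_1$. Both constructions use a known property of random sign polytopes (Litvak et al., 2005). We include a proof, which combines the block argument of Montgomery-Smith (1990) with the small-ball approach of Guédon et al. (2022).

**Lemma A.1** *Let $q,r,Q$ be positive integers with $s=qr\le Q$, and put $\gamma=1/(2\sqrt q)$. Draw $m\ge128\,Q\,16^r$ independent uniform points of $\{\pm1\}^Q$. With probability at least $1/2$, their convex hull contains every vector that has $s$ entries in $\{\pm\gamma\}$ and all other entries zero.*

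*Proof:* Fix such a vector $p$ and a nonzero $z\in\mathbb R^Q$. Partition the coordinates into $r$ blocks, each containing $q$ nonzero entries of $p$. By Cauchy–Schwarz, $p'z\le\frac12\sum_i\|z^{(i)}\|$, where $z^{(i)}$ is the $i$th block of $z$.

For a uniform sign vector $\xi$, the block sum $Y_i=\xi^{(i)\prime}z^{(i)}$ has second moment $\|z^{(i)}\|^2$ and fourth moment at most $3\|z^{(i)}\|^4$. The Paley–Zygmund inequality and symmetry give $\mathrm P(Y_i\ge\|z^{(i)}\|/2)\ge3/32$. The blocks are independent, so the halfspace $\{\xi:\xi'z\ge p'z\}$ has probability greater than $\alpha=11^{-r}$.

We now use the net theorem of Blumer et al. (1989). For a class of VC dimension $V\ge1$, a sample of at least $(8V/\alpha)\log_2(13/\alpha)$ i.i.d. points meets every member of probability greater than $\alpha$, with probability at least $1/2$. For halfspaces $V=Q+1$, and this sample size is at most $128\,Q\,r\,11^r\le128\,Q\,16^r$. On that event, no $z$ strictly separates any such $p$ from the sampled points. ■

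We choose the parameters as follows.

* If $L\ge8$, take $q=\lfloor(64\epsilon)^{-2}\rfloor\ge16$ and $r=\lfloor L/8\rfloor$. Then $\gamma\ge32\epsilon$ and $2^{-17}d\le s\le2^{-15}d$. Lemma A.1 applies whenever $s\le Q\le4se^{L/4}$, because
$$128\,Q\,16^r\le\frac{Le^{0.6L}}{64\epsilon^2}\le\frac{e^L-1}{\epsilon^2}=m.$$
* If $L<8$, take $r=1$ and $q=s=\lfloor2^{-16}m\rfloor$. Then $s\epsilon^2<2^{-16}e^8<1/16$, and Lemma A.1 applies with $Q=s$.

In both cases $\gamma>2\epsilon$ and $s\ge2^{-17}d$.

In the games below, the rows are indexed by $\xi\in\{\pm1\}^Q$ and sampled uniformly. There are $Q$ *active* columns, each drawn with probability $\pi\le1/(Qn_2)$. A zero column carries the remaining probability. Player $\mathsf P_2$ plays the first active column that she draws, if there is one. She is independent, and she plays each active column with probability

$$\frac{1-(1-Q\pi)^{n_2}}{Q}\ge\frac{\pi n_2}2. \tag{16}$$

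*Proof of Theorem 4.1:* We hide random signs in rare columns, as in Ehrenfeucht et al. (1989). Take $Q=s$ and $\pi=\min\{1/(sn_2),1/(4n_1)\}$. For a uniformly random $\sigma\in\{\pm1\}^s$, give the active columns the payoffs

$$A_{\xi j}=\frac{1+\sigma_j\xi_j}2.$$

The event of Lemma A.1 has probability at least $1/2$. On it, some mixture of the sampled rows has mean sign vector $-\gamma\sigma$. Admissibility then gives $v^*\le(1-\gamma)/2<1/2-\epsilon$.

The expected number of active draws by $\mathsf P_1$ is at most $s/4$. So, independently of the rows, at least $s/2$ active columns go unsampled with probability at least $1/2$.

Condition on everything the algorithm observes and on its internal randomness. This fixes the mean sign vector $p$ of its policy, while the signs of the unsampled columns remain uniform. By symmetry, with probability at least $1/2$, at least half of these columns satisfy $\sigma_jp_j\ge0$. Each such column pays at least $1/2$.

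Hence, with probability at least $1/8$, at least $s/4$ active columns pay more than $v^*+\epsilon$. The same is then true for some fixed $\sigma$. On this event, (16) gives

$$F_\epsilon\ge\frac{s\pi n_2}8=\min\Big\{\frac18,\frac{sn_2}{32n_1}\Big\}\ge c_0\min\Big\{1,\frac{dn_2}{n_1}\Big\}.$$

■

*Proof of Theorem 4.2:* Put $c_1=c_0/9$ and $b=\lceil e^{\ell/4}\rceil$. Fix an absolute constant $\ell_0\ge8$ such that $2b\ln b\le c_1e^\ell$ whenever $\ell>\ell_0$. We require $c\le c_1/(1+\ell_0)$.

If $n_1\le c_1dn_2/\delta$, the claim follows from Theorem 4.1. This includes the case $\ell\le\ell_0$. We may therefore assume that $L\ge\ell>\ell_0$ and

$$n_1>c_1dn_2/\delta\ge c_1se^\ell n_2.$$

*The game.* We use a coupon-collector effect familiar from lower bounds for proper learning (Bousquet et al., 2020). Take $Q=2sb\le4se^{L/4}$ and $\pi=1-b^{-1/n_1}$. Then $Q\ln b\le c_1se^\ell\le n_1/n_2$. In particular, $\ln b/(2n_1)\le\pi\le\ln b/n_1$, and

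$$Q\pi\le\frac1{n_2},\qquad n_1Q\pi\le se^\ell,\qquad \pi\ge\frac{\ell}{8n_1}. \tag{17}$$

Give the active columns the payoffs

$$A_{\xi j}=\frac12+\frac14\Big(\xi_j-\frac1Q\sum_{i=1}^Q\xi_i\Big)\in[0,1].$$

Fix a row sample for which the event of Lemma A.1 holds.

*The total excess is large.* Let $J$ be the set of unsampled active columns. Each active column is unsampled with probability $1/b$, and these events are pairwise negatively correlated. So $|J|$ has mean $2s$ and variance at most $2s$. Since $s\ge16$, Chebyshev's inequality gives $s\le|J|\le3s$ with probability at least $3/4$.

On this event, choose $J_0\subseteq J$ of size $s$. Some mixture of the sampled rows has mean sign vector $\gamma\mathbf 1_{J_0}$. It pays $\frac12-\frac{\gamma s}{4Q}$ against every sampled active column, so $v^*\le\frac12-\frac{\gamma s}{4Q}$.

Let $e_j$ be the excess of $y^*$ over $v^*$ against active column $j$. It vanishes for $j\notin J$. Every policy has average payoff $1/2$ over the active columns. Therefore

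$$\sum_{j\in J}e_j\ge\frac{\gamma s}4\ge8\epsilon s. \tag{18}$$

*The excess is spread over many columns.* For $t\ge0$ we have $R_t=\pi\,\#\{j:e_j>t\}$, and this is zero for $t>1$. For $1\le u\le1/\epsilon$, apply (7) with $x=0$, tolerance $u\epsilon$, and $\ell+2\ln u$ in place of $\ell$. This inequality holds for any security policy of $A_1$. Since $\ln(1+mu^2\epsilon^2)\le L+2\ln u$, and $\mathbb En_+\le se^\ell$ by (17),

$$\frac58\,n_1\,\mathbb ER_{u\epsilon}\le\frac{(L+2+2\ln u)(\ell+10+2\ln u)}{u^2\epsilon^2}+\frac s{u^2}.$$

Now use $L/\epsilon^2\le2^{17}s$ and $n_1\pi\ge\ell/8$. For an absolute constant $C$, we obtain

$$\mathbb E\,\#\{j:e_j>u\epsilon\}\le Cs\,\frac{(1+\ln u)^2}{u^2}.$$

The right side is integrable in $u$. We can therefore fix an absolute constant $\Lambda\ge1$ such that $U=\sum_j(e_j-\Lambda\epsilon)_+$ has $\mathbb EU\le\epsilon s/4$. Then $U\le\epsilon s$ with probability at least $3/4$.

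*Conclusion.* Given the rows, both events hold with probability at least $1/2$. Their overall probability is thus at least $1/4$. Let $I$ be the number of active columns with $e_j>\epsilon$. By (18),

$$8\epsilon s\le\epsilon|J|+\Lambda\epsilon I+U\le4\epsilon s+\Lambda\epsilon I.$$

So $I\ge4s/\Lambda$. By (16), (17) and the hypothesis on $n_1$,

$$F_\epsilon\ge\frac{I\pi n_2}2\ge\frac{s\,\ell\,n_2}{4\Lambda n_1}\ge\frac{2^{-20}}{\Lambda c}\,\delta.$$

This exceeds $8\delta$ when the absolute constant $c$ is small enough. ■
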